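# Keeping Bayes drowsy: long-term memory for infinitely many models

Claude

*Autonomous unpublished manuscript*

## Abstract

A sequential predictor has long-term memory if it pays once for learning a model and little each time the data return to it. Koolen, Adamskiy and Warmuth proved such a guarantee for finitely many models and asked which infinite sets of models can be handled efficiently. For a family with $d$ parameters their method takes time exponential in $d$, while the known efficient methods with logarithmic regret relearn all parameters at every switch.

We prove a trade-off between time and regret. Suppose the comparator uses $N$ members of the family on $B$ segments of $T$ outcomes. For each $1\le h\le d$ we achieve regret $\tilde O(Nd+B\sqrt{d/h})$ in time polynomial in $d$ and $T^h$, on every individual sequence. This holds for all distributions on an alphabet of size $d$. It also holds for Gaussians and other well-conditioned families, where it extends to interleaved tasks. Under the bipartite planted clique conjecture, the exponent $1/2$ is optimal in polynomial time.

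## 1 Introduction

Outcomes $y_1,\dots,y_T$ arrive one at a time. Before each one a predictor announces a distribution $P_t$, and it then incurs the log loss $-\ln P_t(y_t)$. Nothing is assumed about the origin of the data. The comparator is a *sparse partition model*, which cuts time into $B$ segments and predicts each segment with one of $N$ models. The *regret* $\mathcal R$ is the predictor's total loss minus the comparator's.

When the $N$ models come from a list of $M$, Bousquet and Warmuth [BW02] showed that the cost of identifying each need be paid only once. Koolen, Adamskiy and Warmuth [KAW12, Theorem 4] explained this with specialists and proved

$$\mathcal R\le N\ln\frac MN+2(B-1)\ln\frac{T-1}{B-1}+B\ln N+2B \tag{1}$$

in time $O(M)$ per outcome. Robinson and Herbster [RH21] sharpened the bound at the same running time.

The obstacle to using (1) with parametric models is this running time. A sufficiently fine grid on a $d$-parameter family gives regret $\tilde O(Nd+B)$, but it has exponentially many points. The Bernoulli family can be handled implicitly [KvE10], and [KAW12] asked about Gaussians, exponential families and linear regression. The standard efficient methods restart a learner in each segment and have regret $\tilde O(Bd)$ [Wil96, SM99, HS09, GLL12]. The kernel method of [HPT20] does have long-term memory, but its regret grows like $\sqrt T$.

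The closest recent work is by Assos, Brahmbhatt and Hazan [ABH26]. For exp-concave losses they derive a polynomial-time lower bound of $(B\sqrt d)^{1-o(1)}$ from hypergraphic planted clique, and they leave the gap to $\tilde O(Bd)$ open. Their bound for strongly convex losses scales with the squared gradient norm, which is of order $d$ for Gaussian data.

Our main result, Theorem 2, lowers the time needed for long-term memory in two large classes of families. The third row below is the direct way to spend time $T^{O(h)}$: run a separate learner on every union of $h$ intervals.

| Method | Time per outcome | Regret, up to logarithms |
|---|---|---|
| [KAW12, RH21] on a grid | exponential in $d$ | $Nd+B$ |
| restart in every segment | $\mathrm{poly}(d,T)$ | $Bd$ |
| restart after $h$ segments | $\mathrm{poly}(d,T^h)$ | $Nd+Bd/h$ |
| **Theorem 2** | $\mathrm{poly}(d,T^h)$ | $Nd+B\sqrt{d/h}$ |

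At $h=1$ the time is polynomial. At $h=d$ we recover the grid bound up to logarithms.

The idea is as follows. We would like to predict with the average of the estimates from earlier segments of the current model. We cannot identify those segments, but their average lies in the convex hull of the $O(T^2)$ estimates from all past intervals. Learning over this hull at rate $\eta$ costs about $(\ln T)/\eta$ once and $\eta d$ per segment. Balancing over $h$ segments gives $\sqrt{d/h}$ each. The figure $\eta d$ presumes that the segments resemble typical samples. Most of the proof shows that, when they do not, other specialists beat the comparator by enough to pay for the damage.

## 2 Bayes and drowsy specialists

A specialist may abstain, in which case it is credited with the combined prediction [FSSW97, CV09]. We also allow partial abstention, as with confidence-rated experts [BM07] and Soft-Bayes [OLL17]. In round $t$, specialist $s$ supplies a prediction $P_{s,t}$ and a confidence $\gamma_{s,t}\in[0,1]$. It is *awake* at confidence 1, *asleep* at 0 and *drowsy* in between. Starting from a prior $w_1$, Bayes predicts and updates by

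$$P_t=\frac{\sum_s w_t(s)\gamma_{s,t}P_{s,t}}{\sum_s w_t(s)\gamma_{s,t}},\qquad w_{t+1}(s)=w_t(s)\Big(1-\gamma_{s,t}+\gamma_{s,t}\frac{P_{s,t}(y_t)}{P_t(y_t)}\Big).$$

The total weight stays 1, so every $s$ satisfies

$$\sum_t\ln\Big(1-\gamma_{s,t}+\gamma_{s,t}\frac{P_{s,t}(y_t)}{P_t(y_t)}\Big)\le-\ln w_1(s). \tag{2}$$

We call $-\ln w_1(s)$ the *prior cost* of $s$. If $s$ is never drowsy, (2) bounds the regret to $s$ on its awake rounds.

On an alphabet of size $d$, *smoothed Bayes* uses $(1-1/T)P_t+1/(dT)$ in place of $P_t$, both to predict and to update. For $T\ge2$ its total weight never exceeds $(1-1/T)^{-T}\le4$, so (2) holds with an extra $\ln4$.

The next lemma lets a crowd of drowsy specialists stand in for their average.

**Lemma 1.** *Let $X\ge0$ have mean 1 and finite variance. Let $0<\eta\le1/2$, $\Lambda\ge0$ and $0<\rho\le e^\Lambda$. Then*

$$\ln\rho\le\tfrac1\eta\,\mathbb E\ln(1-\eta+\eta\rho X)+\eta(\Lambda+3)\operatorname{Var}X.$$

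*Proof.* For $0\le x\le1/\eta$, Jensen's inequality and $\ln z\ge1-1/z$ give

$$\ln(1-\eta+\eta\rho x)\ge\eta x\ln\rho+(1-\eta x)\ln\frac{1-\eta}{1-\eta x}\ge\eta x\ln\rho+\eta(x-1)-2\eta^2(x-1)^2.$$

Apply this to $X'=\min(X,1/\eta)\le X$. We have $\mathbb E(X'-1)^2\le\operatorname{Var}X$. Since $(x-1/\eta)_+\le\eta(x-1)^2$, we also have $0\le1-\mathbb EX'\le\eta\operatorname{Var}X$. Taking expectations proves the claim. □

## 3 Sparse partition learning

We treat two kinds of family.

The **multinomial family** consists of all distributions $\mu$ on $\{1,\dots,d\}$. Probabilities may be arbitrarily small.

A **smooth family** has losses $\ell_t(\theta;y)$, for $\theta\in\mathbb R^d$, with $\int e^{-\ell_t(\theta;y)}dy\le1$. As a function of $\theta$, each loss is 1-strongly convex and has a $\kappa$-Lipschitz gradient. Comparator parameters satisfy $\|\mu\|^2\le\tau d$, for a given $\tau\ge1$. Examples are:

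- the Gaussians $\mathcal N(\theta,I)$, with $\kappa=1$ and unbounded outcomes;
- linear regression $\mathcal N(X_t\theta,I)$ with arbitrary design matrices satisfying $I\preceq X_t^\top X_t\preceq\kappa I$;
- exponential families whose Fisher information lies between $I$ and $\kappa I$.

For smooth families our predictions have total mass at most 1, so they are valid code lengths. Normalizing them would only lower the loss. For multinomials they have mass exactly 1.

Put $\Lambda=2+\ln(1+\tau dT)$, with $\tau=1$ for multinomials. All constants in $O(\cdot)$ are absolute.

**Theorem 2.** *Fix one of these families, a horizon $T\ge2$ and an integer $1\le h\le d$. There is a deterministic predictor, taking time $\mathrm{poly}(d,T^h)$ per outcome, with the following guarantee. On every sequence, against every partition model with $B$ segments and $N$ members of the family,*

$$\mathcal R\le O\big(Nd\Lambda^4+B\Lambda^2\sqrt{d/h}\big)$$

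*in the multinomial case, and for every $\epsilon\in(0,1]$*

$$\mathcal R\le\frac{Nd}2\Big(1+(1+\epsilon)\kappa\ln\big(1+\tfrac{\tau T}N\big)\Big)+O\big(\epsilon^{-1}\kappa^2B\Lambda^3\sqrt{d/h}\big)$$

*in the smooth case. The predictor does not know $N$, $B$ or $\epsilon$.*

For Gaussians, the first term is within a factor $1+\epsilon$ of the usual bound for a Bayesian who is told which rounds share a model.

The theorem combines with (1). If the comparator may also use $M$ arbitrary models, give our predictor to Algorithm 1 of [KAW12] as model $M+1$. The proof of (1) allows several of the $N$ wake patterns to share a base model. The regret is therefore at most (1) with $M+1$ models, plus the bound above counted over the family members and their segments only.

**Construction** A *segment* is an interval of rounds, possibly empty, and a *block* is a union of at most $h$ segments. The *master* predictor is Bayes on specialists that are awake on one block and asleep elsewhere. To draw a block from the prior, choose $j\le h$ with probability proportional to $2^{-j}$ and then choose $j$ segments uniformly. There are $T^{O(h)}$ blocks, and a block of $j$ segments has prior cost $O(j\Lambda)$.

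Write $\mathcal R_A(\mu)$ for the master's regret to the model $\mu$ on the set of rounds $A$. Theorems 3 and 5 bound this for every union $A$ of $b$ disjoint segments. Theorem 2 follows by summing over the comparator's $N$ models and using concavity of the logarithm.

### 3.1 All multinomial models

Let $\eta=1/(\Lambda\sqrt{dh})$, and let $v_J$ be the empirical distribution of the outcomes in an interval $J$. The specialist of block $F$ runs smoothed Bayes on the rounds of $F$, with a uniform prior over the following *advisers*. Here $f_t(y)$ counts the occurrences of $y$ in $F$ before round $t$, and $|f_t|=\sum_yf_t(y)$.

- The *Laplace adviser* has confidence 1 and predicts $(1+f_t(y))/(d+|f_t|)$.
- The *recall adviser* $(J,n)$, for a nonempty interval $J$ that precedes $F$ and $1\le n\le T$, has confidence $\eta$ and predicts
$$\frac{1+n\,v_J(y)+f_t(y)}{d+n+|f_t|}.$$
There is also one recall adviser with $n=0$.
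- The *burst adviser* $(I,y,k)$, for an interval $I$ and $1\le k\le|I|$, predicts $y$ with certainty. Its confidence is $k/(2|I|)$ on $I$ and 0 elsewhere.

There are $O(dT^3)$ advisers. So they all satisfy (2) with a common right side $\Gamma=O(\Lambda)$, and the master needs $\mathrm{poly}(d,T^h)$ arithmetic operations per outcome. We turn to the regret.

**Theorem 3.** *For every union $A$ of $b$ disjoint segments and every distribution $\mu$,*
$$\mathcal R_A(\mu)\le O\big(d\Lambda^4+b\Lambda^2\sqrt{d/h}\big).$$

*Proof.* **Sorting the segments.** On $L$ outcomes, Laplace's rule has regret at most $(d-1)\ln(L+1)\le d\Lambda$ to every distribution. For a segment $I$ of length $L$, the Laplace adviser of the block $I$ therefore gives

$$\mathcal R_I(\mu)\le O(d\Lambda)-L\,\mathrm{KL}(v_I\|\mu).$$

Discard the segments with $\mathcal R_I(\mu)\le0$. Relative entropy dominates squared Hellinger distance, so each remaining segment satisfies

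$$L\sum_y\big(\sqrt{v_I(y)}-\sqrt{\mu(y)}\big)^2=O(d\Lambda). \tag{3}$$

Let $C=2e^8$. Say that $y$ *bursts* in $I$ if it occurs there more than $\max\{\Gamma,CL\mu(y)\}$ times. Its occurrences in $I$ are then *burst rounds*. All other rounds are *regular*. If $y$ bursts then $v_I(y)\ge4\mu(y)$, so

$$\big(\sqrt{v_I(y)}-\sqrt{\mu(y)}\big)^2\ge\max\{v_I(y)/4,\ \mu(y)\}. \tag{4}$$

By (3) and (4), each segment has $O(d\Lambda)$ burst rounds.

Sort the segments into $O(\Lambda^2)$ classes. Within a class the lengths agree up to a factor 2, and the numbers of burst rounds either agree up to a factor 2 or are all zero. It suffices to bound the regret on a class of $b$ segments by $O(d\Lambda^2+b\Lambda^2\sqrt{d/h})$.

Let the class be $I_1<\dots<I_b$, with lengths $L_i$, with $\bar n$ rounds in total and with $o$ burst rounds. Group consecutive segments into $\lceil b/h\rceil$ blocks. Let $p_t$ be the probability given to $y_t$ by the specialist of the block containing $t$. By (2), the master loses at most $O(b\Lambda)$ more than these specialists. It remains to bound $\sum_t\ln(\mu(y_t)/p_t)$ over the class.

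**Burst rounds yield a profit.** Suppose $y$ bursts in $I_i$ with count $k$, and put $\gamma=k/(2L_i)$. Since $L_i\ln(1-\gamma)\ge-k$, inequality (2) for adviser $(I_i,y,k)$ gives

$$\sum_{t\in I_i:\,y_t=y}\ln\frac\gamma{p_t}\le\Gamma+k\le2k.$$

Moreover $\mu(y)/\gamma\le2/C=e^{-8}$. Summing over all bursts,

$$\sum_{t\text{ burst}}\ln\frac{\mu(y_t)}{p_t}\le-6o. \tag{5}$$

**A reference predictor.** Let $n_t$ count the rounds of the class before $t$, and let $r_t(y)$ count the regular ones among them with outcome $y$. Put

$$\nu_t=\frac{1+r_t(y_t)}{d+n_t}.$$

Laplace's rule run on the regular rounds alone has the same numerators, with denominators $d,\dots,d+\bar n-o-1$. Comparing denominators gives

$$\sum_{t\text{ regular}}\ln\frac{\mu(y_t)}{\nu_t}\le d\Lambda+\sum_{t\text{ burst}}\ln\frac{d+\bar n}{d+n_t}.$$

The burst rounds of $I_1$ contribute $O(d\Lambda^2)$. Segment $I_{j+1}$ has at most $2o/b$ burst rounds, and each contributes at most $\ln(2b/j)$. Since $\sum_{j\le b}\ln(2b/j)\le2b$,

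$$\sum_{t\text{ regular}}\ln\frac{\mu(y_t)}{\nu_t}\le O(d\Lambda^2)+4o. \tag{6}$$

**The recall advisers emulate the reference.** Let $\tilde v_i$ be $v_{I_i}$ with the entries of its bursting symbols set to zero. Consider a block preceded by $n>0$ rounds of the class. Draw a preceding segment $i$ with probability $L_i/n$. In round $t$ of the block, adviser $(I_i,n)$ gives $y_t$ probability at least $\nu_tX_t$, where

$$X_t=1+\frac{n\big(\tilde v_i(y_t)-\mathbb E\tilde v_i(y_t)\big)}{1+r_t(y_t)}.$$

This holds because $n\,\mathbb E\tilde v_i(y)$ is the number of regular occurrences of $y$ before the block. In particular $n\,\mathbb E\tilde v_i(y)\le r_t(y)$, so $X_t\ge0$. Also $\mathbb EX_t=1$. In the first block use the adviser with $n=0$ and put $X_t=1$.

Average (2) over $i$. On burst rounds, bound the summand below by $\ln(1-\eta)\ge-2\eta$. On regular rounds, apply Lemma 1 with $\rho=\nu_t/p_t\le dT$. Summing over the blocks gives

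$$\sum_{t\text{ regular}}\ln\frac{\nu_t}{p_t}\le\Big\lceil\frac bh\Big\rceil\frac\Gamma\eta+2o+\eta(\Lambda+3)\sum_{t\text{ regular}}\operatorname{Var}X_t. \tag{7}$$

**The variance.** Fix a symbol $y$ and a block other than the first. Put $Z=\tilde v_i(y)$ and $H=\mathbb E(\sqrt Z-\sqrt{\mu(y)})^2$, and let $L$ be the least length in the class. Then $0\le Z\le U:=\max\{\Gamma/L,C\mu(y)\}$. We claim that

$$\operatorname{Var}Z\le(\Gamma/L+16CH)\,\mathbb EZ.$$

If $U=\Gamma/L$, use $\operatorname{Var}Z\le U\,\mathbb EZ$. If $U=C\mu(y)$ and $\mathbb EZ\le\mu(y)/4$, then $H\ge\mu(y)/4$ and the same inequality suffices. In the remaining case,

$$\operatorname{Var}Z\le\mathbb E(Z-\mu(y))^2\le4C\mu(y)H\le16CH\,\mathbb EZ.$$

By (4), we have $nH\le H_y:=\sum_{i\le b}L_i(\sqrt{v_{I_i}(y)}-\sqrt{\mu(y)})^2$. Also $n\le2bL$ and $n\,\mathbb EZ\le r_t(y)$. So whenever $y_t=y$,

$$\operatorname{Var}X_t=\frac{n^2\operatorname{Var}Z}{(1+r_t(y))^2}\le\frac{2b\Gamma+16CH_y}{1+r_t(y)}.$$

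Along the regular occurrences of $y$, the denominators run through $1,2,\dots$. By (3), $\sum_yH_y=O(bd\Lambda)$. Hence $\sum_{t\text{ regular}}\operatorname{Var}X_t=O(bd\Lambda^2)$.

Now add (5), (6) and (7). The multiples of $o$ cancel, which leaves

$$O\big(d\Lambda^2+\lceil b/h\rceil\Lambda/\eta+\eta bd\Lambda^3\big).$$

Our choice of $\eta$ and $h\le d$ make this $O(d\Lambda^2+b\Lambda^2\sqrt{d/h})$. □

### 3.2 Gaussians and other smooth families

Here we must average parameters rather than distributions, which calls for a different basic step. Its inputs are a number $n>0$, a centre $c$, vectors $v_1,\dots,v_D$, and a positive distribution $w$ on their indices. Let $1/\eta$ be a positive integer. The step assigns outcome $y$ the loss

$$\hat\ell(y)=\frac d2\ln\Big(1+\frac\kappa n\Big)+\min_{u,\theta}\Big\{\ell(\theta;y)+\frac n2\|\theta-c-\mathbb E_uv\|^2+\frac{\kappa\eta}2\mathbb E_u\|v\|^2+\frac{\mathrm{KL}(u\|w)}\eta\Big\}, \tag{8}$$

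where $u$ ranges over distributions on the indices. For the observed outcome, drop $y$ from the notation, let $(w',\theta')$ be the minimizer, and put

$$x=\theta'-\nabla\ell(\theta'),\qquad e=\ell(\theta')-\tfrac12\|\nabla\ell(\theta')\|^2.$$

We say that the step *publishes* the point $x$.

Part (a) below combines the sampling argument that turns penalized likelihoods into code lengths [BHLL08, CB14] with the Gaussian comparison of [KN04]. Replacing a loss by a tangent quadratic is familiar from [HAK07].

**Lemma 4.** *(a) $\int e^{-\hat\ell(y)}dy\le1$.*

*(b) For every $u$,*
$$\hat\ell\le e+\frac{n\|x-c-\mathbb E_uv\|^2}{2(n+1)}+\frac{\kappa\eta}2\mathbb E_u\|v\|^2+\frac d2\ln\Big(1+\frac\kappa n\Big)+\frac{\mathrm{KL}(u\|w)-\mathrm{KL}(u\|w')}\eta.$$

*(c) For every $\mu$, $\ \ell(\mu)\ge e+\frac12\|x-\mu\|^2+\frac1{2\kappa}\|x-\mu+\nabla\ell(\mu)\|^2$.*

*Proof.* (a) Under a distribution $\pi$, draw $1/\eta$ independent indices from $w$ and an independent $\xi\sim\mathcal N(0,I/n)$. Let $\vartheta$ be $c+\xi$ plus the average of the drawn vectors. Given $(u,\theta)$, define $\pi'$ in the same way, with indices from $u$ and $\xi\sim\mathcal N(\theta-c-\mathbb E_uv,\,I/(n+\kappa))$. Then $\mathbb E_{\pi'}\vartheta=\theta$, so smoothness and a direct calculation give

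$$\mathbb E_{\pi'}\ell(\vartheta;y)\le\ell(\theta;y)+\frac\kappa2\Big(\eta\,\mathbb E_u\|v\|^2+\frac d{n+\kappa}\Big),$$

$$\mathrm{KL}(\pi'\|\pi)=\frac{\mathrm{KL}(u\|w)}\eta+\frac n2\|\theta-c-\mathbb E_uv\|^2+\frac d2\Big(\ln\big(1+\tfrac\kappa n\big)-\frac\kappa{n+\kappa}\Big).$$

By Jensen's inequality, the two left sides sum to at least $-\ln\mathbb E_\pi e^{-\ell(\vartheta;y)}$. Hence $e^{-\hat\ell(y)}\le\mathbb E_\pi e^{-\ell(\vartheta;y)}$, and this has mass at most 1.

(b) The quadratic $e+\frac12\|\theta-x\|^2$ has the same value and gradient as $\ell$ at $\theta'$. Substituting it for $\ell$ in the convex problem (8) therefore preserves the minimizer and the minimum. Eliminating $\theta$ shows that $w'$ minimizes $g(u)+\mathrm{KL}(u\|w)/\eta$, where $g$ is the convex function formed by the first three terms in (b). The first-order condition at $w'$ gives

$$g(w')+\mathrm{KL}(w'\|w)/\eta\le g(u)+\big(\mathrm{KL}(u\|w)-\mathrm{KL}(u\|w')\big)/\eta.$$

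(c) The function $\phi=\ell-\frac12\|\cdot\|^2$ is convex with a $\kappa$-Lipschitz gradient. So it satisfies the standard inequality

$$\phi(\mu)-\phi(\theta')-\langle\nabla\phi(\theta'),\mu-\theta'\rangle\ge\tfrac1{2\kappa}\|\nabla\phi(\mu)-\nabla\phi(\theta')\|^2.$$

The left side equals $\ell(\mu)-e-\frac12\|x-\mu\|^2$, and $\nabla\phi(\theta')=-x$. □

Set $1/\eta=\lceil24\kappa^2\Lambda\sqrt{d/h}\rceil$. Each block $F$ has two types of specialist, and both perform step (8) on every round of $F$. Let $\bar x_{s,t}$ be the mean of the points published by specialist $s$ before round $t$, or 0 if there are none.

- The *fresh specialist* has the single vector $v_1=0$. Its $n$ is $1/\tau$ plus its number of earlier rounds. Its $c$ is the sum of its published points divided by $n$.
- The *recall specialist* $(F,n,F')$ has a fixed $n\in\{1/\tau+j:0\le j<T\}$. Its centre $c$ minimizes the total loss on the rounds of block $F'$ that precede $F$, with $c=0$ if there are none. Its vectors in round $t$ are
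$$v_{(s,J),t}=2(\bar x_{s,t}-c)\,\mathbf 1[t\in J].$$
Here $J$ ranges over all intervals, and $s$ ranges over all specialists and a dummy $0$ that never publishes. Its weights start uniform, and $w'$ replaces $w$ after each step.

Half of a block's prior goes to its fresh specialist, and the other half is spread evenly over its recall specialists. Both $\ln D$ and all prior costs are $O(h\Lambda)$.

**Running time** Each outcome requires $T^{O(h)}$ strongly convex minimizations in $d+T^{O(h)}$ variables. Given access to $\ell_t$ and $\nabla\ell_t$, the ellipsoid method solves these in time polynomial in their size and in the number of digits required. Published points grow by at most a factor $O(\kappa)$ per round beyond the magnitude of the input, so polynomially many digits suffice.

Inexact solutions do no harm. Any feasible point overestimates $\hat\ell$, which preserves (a). Part (c) holds for every $\theta'$. For (b), compute $w'$ from the approximate $\theta'$ by the optimality condition

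$$w'_i\propto w_i\exp\big(-\eta\langle\nabla\ell(\theta'),v_i\rangle-\kappa\eta^2\|v_i\|^2/2\big).$$

Then (b) holds up to an error that can be made $1/T$. The lemma applies from every state, so these errors only add. Below we treat all minimizations as exact.

**Theorem 5.** *For every union $A$ of $b$ disjoint segments, every $\|\mu\|^2\le\tau d$ and every $\epsilon\in(0,1]$,*
$$\mathcal R_A(\mu)\le\frac d2+\frac{(1+\epsilon)\kappa d}2\ln(1+\tau|A|)+O\big(\epsilon^{-1}\kappa^2b\Lambda^3\sqrt{d/h}\big).$$

*Proof.* For any points $x_1,x_2,\dots$, put $n_j=1/\tau+j-1$ and $\nu_j=\sum_{i<j}x_i/n_j$. Completing the square inductively gives

$$\sum_j\frac{n_j}{n_j+1}\|x_j-\nu_j\|^2=\min_\theta\Big\{\frac{\|\theta\|^2}\tau+\sum_j\|x_j-\theta\|^2\Big\}. \tag{9}$$

**Fresh specialists.** Combine Lemma 4(b,c), identity (9) and $\ln(1+\kappa/n)\le\kappa\ln(1+1/n)$. They show that the fresh specialist of $F$ has regret at most $\|\theta\|^2/(2\tau)+\frac{\kappa d}2\ln(1+\tau|F|)$ to every $\theta$. This proves the theorem when $b\le h$, so assume $b>h$.

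Put $G_F=\sum_{t\in F}\nabla\ell_t(\mu)$ and take $\theta=\mu-G_F/(3\kappa|F|)$. By smoothness and $\|\theta\|^2/(2\tau)\le d+\|\theta-\mu\|^2$, the same specialist's regret to $\mu$ is at most

$$\frac{\kappa d\Lambda}2-\frac{\|G_F\|^2}{6\kappa|F|}. \tag{10}$$

**Pieces.** For $t\in A$ let $n_t=1/\tau+|A\cap[1,t)|$. Cut $A$ greedily into *epochs*: an epoch that starts at value $n$ lasts while $n_t\le(1+\epsilon)n$. There are $O(\Lambda/\epsilon)$ epochs. Group the segments into $\lceil b/h\rceil$ blocks and intersect these with the epochs. This gives $p=O(b\Lambda/(\epsilon h))$ nonempty *pieces*, each of which is a block.

Let $Q_i$ be the maximum of $\|G_F\|^2/|F|$ over the nonempty prefixes $F$ of piece $i$, and let $Q=\sum_iQ_i$.

Suppose first that $Q\ge6\kappa^2pd\Lambda$. Split each piece after its maximizing prefix. By (10), the fresh specialists of the resulting blocks, at most $2p$ in number, have total regret at most 0. The master adds $O(ph\Lambda)$, which is within the claimed bound. From now on assume $Q<6\kappa^2pd\Lambda$.

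**Choosing recall specialists.** By strong convexity, the loss minimizer $c_i$ of a piece of size $L$ satisfies $L\|c_i-\mu\|^2\le Q_i$. The origin satisfies $\|0-\mu\|^2/\tau\le d$. For an epoch starting at value $n$, the sizes of the earlier pieces sum to $n-1/\tau$. So the origin or one of their minimizers is a centre $c$ with

$$\|c-\mu\|^2\le(d+Q)/n.$$

Assign to each piece of the epoch its recall specialist with this $n$ and $c$. Let $\hat\ell_t,x_t,e_t$ belong to the specialist of the piece containing $t$. Put

$$W=\sum_{t\in A}\|x_t-\mu+\nabla\ell_t(\mu)\|^2,\qquad V=d+2Q+2W.$$

Let $L_{i,t}$ count the rounds of piece $i$ before $t$, and give the dummy $L_{0,t}=1/\tau$. Then $\sum_iL_{i,t}=n_t$, and the running mean in (9) for the points $(x_t)_{t\in A}$ is $\nu_t=\sum_iL_{i,t}\bar x_{i,t}/n_t$. Write $x_r-\mu=(x_r-\mu+\nabla\ell_r(\mu))-\nabla\ell_r(\mu)$, sum over the prefix of each piece, and apply Cauchy–Schwarz. This gives

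$$\sum_iL_{i,t}\|\bar x_{i,t}-\mu\|^2\le V\qquad\text{for all }t\in A.$$

**One distribution $u$ per epoch.** Let $L_i$ be the value of $L_{i,t}$ in the last round of the epoch, so that $\sum_iL_i\le2n$. Draw $i$ with probability $L_i/(2n)$. With the remaining probability take the dummy and an empty $J$.

Given $i$, draw independent uniform $U,U'\in(0,1]$. By monotonicity, the rounds of the epoch with $L_{i,t}\ge UL_i$ and $n/n_t\ge U'$ are consecutive. Let $J$ be the smallest interval containing them. For each $t$ in the epoch, the probability of drawing $i$ together with some $J\ni t$ is $L_{i,t}/(2n_t)$. Hence

$$\mathbb E_uv_t=\nu_t-c,\qquad\mathbb E_u\|v_t\|^2=\frac2{n_t}\sum_iL_{i,t}\|\bar x_{i,t}-c\|^2\le\frac{4V}{n_t}+\frac{4V}n\le\frac{12V}{n_t}.$$

In the first round of $A$ the second moment is zero, since $c=0$ and only the dummy contributes. So $\sum_{t\in A}\mathbb E_u\|v_t\|^2\le12V\Lambda$.

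**Summing up.** Apply Lemma 4(b) with these distributions. The relative entropies telescope within each piece. We also have $n/(n+1)\le n_t/(n_t+1)$ and $\ln(1+\kappa/n)\le(1+\epsilon)\kappa\ln(1+1/n_t)$. Identity (9) and Lemma 4(c) now give

$$\sum_{t\in A}\big(\hat\ell_t-\ell_t(\mu)\big)\le\frac d2+\frac{(1+\epsilon)\kappa d}2\ln(1+\tau|A|)+\frac{p\ln D}\eta+6\kappa\eta\Lambda V-\frac W{2\kappa}.$$

Since $\eta\le1/(24\kappa^2\Lambda)$, the net coefficient of $W$ is at most 0. The terms $p\ln D/\eta$ and $6\kappa\eta\Lambda(d+2Q)$, together with the master's prior costs, amount to $O(p\kappa^2\Lambda^2\sqrt{dh})$. Substituting the bound on $p$ completes the proof. □

### 3.3 The price of efficiency

The *bipartite planted clique conjecture* [BB20, Conjecture 2.3] concerns a uniformly random binary $R\times d$ matrix, with $R$ and $d$ polynomially related. In the planted version, a random $k_1\times k_2$ submatrix is set to all ones. The conjecture implies that no randomized polynomial-time test distinguishes the two with vanishing error when $k_1=o(\sqrt R)$ and $k_2=o(\sqrt d)$.

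As in [ABH26], we use the predictor's gain as a test. Reductions from planted clique to Gaussian submatrix problems appear in [MW15].

**Theorem 6.** *Assume the conjecture, and fix $a\ge1$ and $0<\delta<1/2$. For multinomials, and for Gaussians with $\tau=1$, no predictor that computes $P_t(y_t)$ in time $\mathrm{poly}(d,T)$ guarantees*
$$\mathcal R\le\big(d^a+Bd^{1/2-\delta}\big)\ln^a(dT)$$
*on all sequences. This holds already for $N=2$, and for predictions of mass at most 1.*

*Proof.* Take $k_1=\lceil d^{a+1}\rceil$, $R=k_1^3$ and $k_2=\lceil d^{(1-\delta)/2}\rceil$. Let $S$ be the set of planted columns.

For multinomials, replace each 1 in the matrix by an independent Poisson$(\ln2)$ variable conditioned to be positive. Turn each row into a uniformly ordered string with these symbol counts, and concatenate the rows. Without planting, the counts are independent Poisson variables. Given the row lengths, the symbols are then independent and uniform. Call the uniform distribution $P_0$.

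With planting, let the comparator use $(1+\mathbf 1_S)/(d+k_2)$ on planted rows and $P_0$ elsewhere. Its gain over $P_0$ on a planted row has mean $(2\ln^22-\ln2-o(1))k_2>0.26k_2$ and variance $O(k_2)$.

For Gaussians, replace each entry $z$ by $(2z-1)|g|$, with independent standard normals $g$. Each row is one outcome, and $P_0=\mathcal N(0,I)$. The mean $\mathbf 1_S$ gains $|g|-1/2$ per planted entry, which has expectation above $0.29$.

In both cases, Chebyshev's inequality shows that the comparator gains at least $k_1k_2/4$ with probability tending to 1. It has $B\le2k_1+1$, so the assumed regret is $o(k_1k_2)$. The ratio $\prod_tP_t(y_t)/P_0(y_t)$ then exceeds $e^{k_1k_2/8}$. Without planting this ratio has mean at most 1, so by Markov's inequality it exceeds that threshold with vanishing probability. This contradicts the conjecture. □

For growing $h$ we have only evidence of optimality. The calculation follows the one for sparse PCA in [DKWB19].

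**Proposition 7.** *Let $g=\frac12\sqrt{d/h}$. Under $\mathbb P_0$ the $T$ outcomes are independent $\mathcal N(0,I)$. Under $\mathbb P_1$, draw $\mu$ uniformly from $\{\pm\sqrt{g/d}\}^d$ and add it to each outcome independently with probability $T^{-1/2}$. Then every polynomial $f$ of degree at most $h$ satisfies $|\mathbb E_1f-\mathbb E_0f|^2\le\operatorname{Var}_0f$.*

*Proof.* For a random signal $X$ in standard Gaussian noise, the supremum of $|\mathbb E_1f-\mathbb E_0f|^2/\operatorname{Var}_0f$ is $\sum_{k=1}^h\mathbb E\langle X,X'\rangle^k/k!$, where $X'$ is an independent copy of $X$ [KWB19]. Here $\langle X,X'\rangle=Z\langle\mu,\mu'\rangle$, with an independent $Z\sim\mathrm{Bin}(T,1/T)$. The factorial moments of $Z$ are at most 1, so $\mathbb EZ^k\le k!$. Khintchine's inequality gives $\mathbb E\langle\mu,\mu'\rangle^k\le(g\sqrt{k/d})^k\le2^{-k}$. The sum is thus at most 1. □

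In this example the comparator gains $g/2$ in expectation per shifted outcome. When $T$ is a large enough polynomial in $d$, regret $\mathrm{poly}(d)+o(B\sqrt{d/h})$ would therefore separate two distributions that degree-$h$ polynomials cannot separate. Reading this as a lower bound on running time is a heuristic, and we do not claim it as a theorem.

## 4 Sparse multitask learning

Now each round comes with a task number from $\{1,\dots,K\}$, where $K\le T$, revealed before the prediction. Tasks may interleave arbitrarily. The comparator assigns one of $N$ models to each task. For a list of $M$ models, [KAW12, Theorem 6] gives regret at most $N\ln(M/N)+K\ln N+K$ in time $O(M)$ per outcome.

**Construction** Redefine a segment as the set of rounds in an interval that belong to one task. Run the predictor of Section 3.2 with these segments.

**Theorem 8.** *For a smooth family, this predictor takes time $\mathrm{poly}(d,T^h)$ per outcome. Against every assignment of $N$ members of the family to the $K$ tasks, and for every $\epsilon\in(0,1]$,*
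$$\mathcal R\le\frac{Nd}2\Big(1+(1+\epsilon)\kappa\ln\big(1+\tfrac{\tau T}N\big)\Big)+O\big(\epsilon^{-1}\kappa^2K\Lambda^3\sqrt{d/h}\big).$$

*Proof.* Section 3.2 used three properties of segments. There are $T^{O(1)}$ of them, they are closed under intersection with intervals, and membership of round $t$ is known before the prediction. It never required that they follow one another in time. So Theorem 5 holds for the new segments. Each task is a single segment, and summing over the $N$ models gives the bound. □

The same proof lets the comparator switch within tasks, with $K$ replaced by the total number of segments.

## 5 Discussion

For multinomials and smooth families, long-term memory does not require one weight per model. Polynomial time brings the cost of a segment from $d$ down to $\sqrt d$, and time $T^{O(h)}$ brings it to $\sqrt{d/h}$, up to logarithms.

We have not optimized the logarithms or the degree of the polynomial, and we leave the constants in (1) for a finite list unchanged. The polynomial-time lower bound is conditional, and optimality for growing $h$ is supported only by Proposition 7.

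Several cases remain outside our results. Our multinomial proof orders the segments in time, so it does not cover interleaved tasks. Our regression example needs a well-conditioned design in every round, so we do not settle the general exp-concave question of [ABH26]. Finally, the multinomial family has no bounded condition number and still admits the trade-off. Which other exponential families do?
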